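\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\beta_{\mathrm{reward}}}
\newcommand{\bc}{\beta_{\mathrm{clip}}}
\newcommand{\bt}{\beta_{\mathrm{trans}}}
\newcommand{\ophi}{\overline{\phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
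\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Regret Analysis for Kernel-Based MDPs\\ with Preferential Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that only sees which of two trajectories is preferred receives one bit
of reward information per episode. Pavlovic, Vakili and Zhao showed that this
suffices for sublinear regret in episodic kernel MDPs, for Mat\'ern kernels of
every smoothness, using an algorithm called \textsc{PROSTO}. We give a short,
self-contained proof of their regret bound. One truncation of the Mercer
expansion reduces the value functions, exploration noise included, to a
finite-dimensional family. One Gaussian integral gives the confidence bounds for
both rewards and transitions. A two-case comparison between the deployed policies
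then bounds the regret. The proof needs no small-ball probabilities, no
infinite-dimensional entropy estimates and no worst-case noise construction.
\end{abstract}

\section{Introduction}

It is often easier to say which of two outcomes is better than to score either of
them, and reinforcement learning from human feedback is built on such comparisons
\citep{christiano}. In the episodic model, the learner runs two policies from the
same state and is told which trajectory won. The answer is noisy, and its law
depends only on the difference between the two total rewards. The learner seeks
small regret against the best policy.

\citet{wusun} gave an efficient algorithm for this problem in linear MDPs.
\citet{pvz} treated kernel MDPs. Their algorithm, \textsc{PROSTO}, adds a Gaussian
process (GP) sample to a logistic estimate of the reward and runs optimistic value
iteration on the sum. The sample lies outside the reproducing kernel Hilbert space
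(RKHS), and the regression targets depend on both the sample and the data. To deal
with this, their analysis combines tools from Bayesian nonparametrics, Gaussian
process theory, logistic bandits and randomized value iteration.

\subsection{Main Results}

We reprove the main theorem of \citet{pvz} by elementary arguments. For eigen-decay
exponent $\beta_p>1$, horizon $H$ and link constant $\kappa$,
Theorem~\ref{thm:main} bounds the regret of \textsc{PROSTO} over $K$ episodes, with
high probability, by
\[
\widetilde{\mathcal O}\Big(\kappa H^{2.5}K^{1-\frac{(\beta_p-1)^2}{2\beta_p(\beta_p+1)}}\Big).
\]
Their bound is the maximum of this expression and a second one, so it follows. The
model, estimators, regularizers, exploration noise and clipping are theirs. They
evaluate the width of the transition bonus only up to logarithmic factors, and we
make those factors explicit in \eqref{eq:bt}.

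\subsection{Technical Challenges and Contributions}

The analysis has to overcome three obstacles, and we shorten the treatment of each.

\paragraph{(i) Covering the randomized value functions.}
\citet{pvz} build a high-probability set of GP paths from Anderson's inequality
and the small-ball theory of \citet{vv08,vv11}. They combine it with separate norm
bounds for the estimators and with the entropy bounds of \citet{yang}. We project
the features onto the first $D$ Mercer directions. The discarded part of the noise
has small variance, and so is uniformly small. What remains of a value function has
$D^2+D+1$ parameters and is covered by a volume argument. The norm of the transition
estimate is read off from the confidence bound at the preceding step of value
iteration.

\paragraph{(ii) Confidence bounds for two regressions.}
The original proof imports one concentration theorem for kernel logistic regression
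and another for kernel ridge regression. Both losses have second derivative at most
one. With the large regularizers of \textsc{PROSTO}, a single short mixture
inequality for such losses is accurate enough for both.

\paragraph{(iii) Passing from occasional optimism to regret.}
The perturbation is optimistic only with constant probability. The original proof
handles the other episodes through auxiliary value functions driven by a worst-case
noise, following \citet{zanette} and \citet{wusun}. We use the second policy
instead. Up to a confidence width, each policy is optimal when its perturbation is
optimistic, and is as good as its rival in any case. The expected regrets $\bar R$
and $\bar R'$ of the two policies therefore satisfy
\[
\bar R\le(1-p)\bar R'+\text{width},\qquad \bar R'\le(1-p)\bar R+\text{width}
\]
for an absolute constant $p>0$, and it remains to add these inequalities.

\subsection{Related Work}

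Optimism with constant probability is the basis of the frequentist analysis of
Thompson sampling \citep{agrawal,abeille}. \citet{efroni} and \citet{cassel} use
reward perturbations under trajectory feedback, and the symmetric clipping in
\textsc{PROSTO} comes from the latter. For preferences, \citet{wusun} measure
optimism relative to the comparison policy, as we do. \citet{schlag} separate
reward sampling from approximate planning, with linear rewards and the previous
policy as comparator. Closest to (iii) is the analysis by \citet{lazzaro} of two
independent Thompson samples in kernel dueling bandits. They also use each action
as the reference point for the other, and then bound the uncertainty of pairs that
involve the optimal action. Our comparison does not need that step.

For kernel MDPs with observed rewards, \citet{yang} extended the covering argument
of \citet{jin}. \citet{maran} obtained sublinear regret for all Mat\'ern kernels,
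and \citet{hu} recently determined the minimax rate for Sobolev kernels. These
results do not cover preference feedback. Mercer truncation underlies the entropy
bounds of \citet{yang} and the information gain bounds of \citet{vakili}; our point
in (i) is that it also disposes of the GP sample. The benefit of a growing
regularizer was shown by \citet{whitehouse}.

The inequality in (ii) is not new. It joins the method of mixtures \citep{abbasi}
to the log-loss bound of \citet{kakade}, and confidence sets of this kind are
developed by \citet{lee}, \citet{kirschner} and \citet{clerico}. We use
self-concordance of the logistic loss as in \citet{faury}. We include proofs of
these steps. We know of no earlier proof of the theorem other than that of
\citet{pvz}.

\section{Problem Formulation}\label{sec:problem}

We work in the model of \citet{pvz}. An episodic MDP has horizon $H$, a compact
state-action space $\cZ=\cS\times\cA\subseteq[0,1]^d$, a reward
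$\theta:\cZ\to[0,1]$ and transition kernels $P_1,\dots,P_H$. We write
$(P_hV)(z)=\E_{x'\sim P_h(\cdot\mid z)}V(x')$. The expected total reward of a policy
$\pi$ started at $x$ is $V_1^\pi(x)$, and $\pi^\star$ is an optimal policy, with
value $V_1^\star$.

\paragraph{Reproducing kernel Hilbert space.}
Let $\cH$ be the RKHS of a Mat\'ern kernel of smoothness $\nu>0$ on $\cZ$, with norm
$\|\cdot\|$ and feature map $\phi$. Thus $f(z)=\ip{f}{\phi(z)}$, and we normalize so
that $\|\phi(z)\|\le1$. For a positive operator $M$, put $\|u\|_M^2=\ip{u}{Mu}$. Let
$\mu_j$ and $\psi_j$ be the Mercer eigenvalues and eigenfunctions, so that the
functions $\zeta_j=\sqrt{\mu_j}\,\psi_j$ form an orthonormal basis of $\cH$.

\begin{assumption}[eigen-decay and bounded eigenfunctions]\label{ass:eigen}
For some $\beta_p>1$ and all $j$, we have $\mu_j\le C_pj^{-\beta_p}$ and
$\|\psi_j\|_\infty\le F$.
\end{assumption}

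Throughout, $C$ is a constant that depends only on $d$, the kernel and the constants
in Assumption~\ref{ass:eigen}. It may change from line to line. We use just two
properties of the kernel: with $\alpha=\min(\nu,1)/2$,
\begin{equation}\label{eq:kernel}
\|\zeta_j\|_\infty^2\le Cj^{-\beta_p},\qquad
\|\phi(z)-\phi(z')\|\le C\|z-z'\|_\infty^{\alpha}.
\end{equation}
The second holds because $1-\cos t\le2|t|^{2\alpha}$ and the Mat\'ern spectral
density, which decays like $|\omega|^{-2\nu-d}$, has a finite moment of order
$2\alpha$.

\paragraph{Kernel MDP assumption.}
The reward satisfies $\theta\in\cH$ and $\|\theta\|\le1$. Each $P_h(\cdot\mid z)$ has
density $x'\mapsto\ip{\phi(z)}{\Psi_h(x')}$, where $\|\Psi_h(x')\|\le1$. Since $\cS$
has measure at most one, every bounded measurable $V$ satisfies
\begin{equation}\label{eq:PV}
P_hV=\int_{\cS}V(x')\Psi_h(x')\,dx'\in\cH,\qquad \|P_hV\|\le\|V\|_\infty .
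\end{equation}

\paragraph{Interaction protocol with preference feedback.}
Episode $k\le K$ begins with a state $x_1^k$, which may be chosen adversarially from
the past. The learner then picks policies $\pi_k,\pi_k'$ and runs both from $x_1^k$.
They visit $z_h^k=(x_h^k,a_h^k)$ and $z_h'^k=(x_h'^k,a_h'^k)$ at step $h$. Besides
the two trajectories, the learner observes only
\[
y_k\sim\mathrm{Ber}\big(\sigma(\ip{\theta}{\ophi_k})\big),\qquad
\ophi_k=\sum_{h=1}^H\big(\phi(z_h^k)-\phi(z_h'^k)\big),\qquad
\sigma(v)=\frac1{1+e^{-v}}.
\]
The link constant is $\kappa=\max_{|v|\le H}1/\sigma'(v)=2+e^H+e^{-H}$.

\paragraph{Objective and regret.}
Put $R_k=V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\in[0,H]$, and define $R_k'$ in the same
way from $\pi_k'$. The regret is $\mathfrak R(K)=\frac12\sum_{k\le K}(R_k+R_k')$.

\section{Algorithm Description}\label{sec:algorithm}

Algorithm~\ref{alg} recalls \textsc{PROSTO}.

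\begin{algorithm}[ht]
\caption{\textsc{PROSTO} \citep{pvz}}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Fit $\widehat\theta_k$ by minimizing \eqref{eq:loss}.
\STATE Draw independent centered GPs $\varepsilon_k,\varepsilon_k'$ with covariance \eqref{eq:noise}.
\STATE Run the recursion \eqref{eq:Q} once for each sample, and let $\pi_k,\pi_k'$ be the greedy policies.
\STATE Execute both policies, and record their transitions and the label $y_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Reward estimator and exploration noise.}
The estimate $\widehat\theta_k$ minimizes over $\cH$ the penalized logistic loss
\begin{equation}\label{eq:loss}
\cL_k(f)=\sum_{i<k}\Big(\log\big(1+e^{\ip{f}{\ophi_i}}\big)-y_i\ip{f}{\ophi_i}\Big)+\tau\|f\|^2 .
\end{equation}
The noise has covariance
\begin{equation}\label{eq:noise}
\mathrm{Cov}(z,z')=\br^2\,\ip{\phi(z)}{W_k^{-1}\phi(z')},\qquad
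W_k=\tau I+\sum_{i<k}\ophi_i\otimes\ophi_i .
\end{equation}
We take its continuous version, which exists by \eqref{eq:kernel} and Kolmogorov's
criterion.

\paragraph{Value functions.}
We suppress the episode index in the following quantities:
\begin{gather*}
\Lambda_h=\lambda I+\sum_{i<k}\phi(z_h^i)\otimes\phi(z_h^i),\qquad
\widehat P_hV=\Lambda_h^{-1}\sum_{i<k}V(x_{h+1}^i)\phi(z_h^i),\\
b_h(z)=\bt\|\phi(z)\|_{\Lambda_h^{-1}}.
\end{gather*}
Let $[\,\cdot\,]_{\pm c}$ denote clipping to $[-c,c]$. Starting from
$\widehat V_{H+1}=0$, set
\begin{equation}\label{eq:Q}
\widehat Q_h=\big[\widehat\theta_k+\varepsilon_k+\widehat P_h\widehat V_{h+1}+b_h\big]_{\pm(H-h+1)\bc},
\qquad \widehat V_h(x)=\max_{a\in\cA}\widehat Q_h(x,a).
\end{equation}
As in the analysis of \citet{pvz}, the regression target is the value function of
the current episode. The policy $\pi_k$ is greedy for $\widehat Q_h$, with measurable
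tie-breaking. The policy $\pi_k'$ is built in the same way from $\varepsilon_k'$ and
the primed trajectories, whose covariance operators we call $\Lambda_h'$.
Remark~\ref{rem:shared} covers the reading in which both policies use the unprimed
transitions.

\paragraph{Regularizers and widths.}
For error probability $\delta$, the choices of \citet{pvz} are
\begin{gather*}
\lambda=K^{\frac2{\beta_p+1}}(\log K)^{\beta_p},\qquad \tau=H^2\lambda,\\
\br=3H\kappa\Big(\sqrt\tau+2\sqrt{2\log(1/\delta)+\overline\gamma_k}\Big),\qquad
\bc=3+\frac{3\br}{\sqrt\tau}\sqrt{\log\frac2\delta+\frac{2d\log K}{\min(\nu,1)}},
\end{gather*}
where $\overline\gamma_k=\log\det(I+\tau^{-1}\sum_{i<k}\ophi_i\otimes\ophi_i)$ is the
information gain. They define $\bt$ through a covering number and evaluate it only
up to logarithmic factors. With their covering mesh it has order
$\kappa H^2\sqrt\lambda$. A proof has to fix these factors. We allow any $\bt$,
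determined by the past, with
\begin{equation}\label{eq:bt}
2H\bc\sqrt\lambda\ \le\ \bt\ \le\ mH\bc\sqrt\lambda
\end{equation}
for a deterministic $m\ge2$. Every constant or polylogarithmic $m$ gives a width of
their order.

\section{Performance Guarantees and Technical Challenges}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:eigen} and the kernel MDP assumption hold. Let
$K\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, \textsc{PROSTO}
with the parameters of Section~\ref{sec:algorithm} satisfies
\begin{equation}\label{eq:main}
\mathfrak R(K)\le Cm\,\kappa H^{2.5}K^{1-\frac{(\beta_p-1)^2}{2\beta_p(\beta_p+1)}}
\big(\log(K/\delta)\big)^{\frac{\beta_p+1}2}.
\end{equation}
In particular, for constant or polylogarithmic $m$,
\[
\mathfrak R(K)\le\widetilde{\mathcal O}\Big(\kappa\max\Big(
H^{2.5}K^{1-\frac{(\beta_p-1)^2}{2\beta_p(\beta_p+1)}},\
H^3K^{1-\frac{\beta_p-1}{2(\beta_p+1)}}\Big)\Big).
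\]
\end{theorem}

The last display is the bound in Theorem~4.1 of \citet{pvz}. The proof is in
Appendix~\ref{app:A}, apart from a short information gain estimate in
Appendix~\ref{app:B}. Its only imported inequalities are textbook ones: the Gaussian
tail bound, Hoeffding's lemma, the inequalities of Markov, Azuma and Hadamard, and
the volume bound for nets in finite dimension.

\paragraph{Where the exponent comes from.}
Keeping $D$ Mercer directions leaves about $D^2$ parameters. A union bound over them
adds about $D$ to the width of the ridge regression. The discarded directions add
about $\sqrt K\,D^{-(\beta_p-1)/2}$. The two terms agree at $D=K^{1/(\beta_p+1)}$,
and both are then dominated by the regularization bias $\sqrt\lambda$. Summing widths
of this size gives $\sqrt{\lambda\gamma K}$, where
$\gamma\asymp(K/\lambda)^{1/\beta_p}$ bounds the information gain. This is the power
of $K$ in \eqref{eq:main}.

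\paragraph{Dependence on the horizon.}
Direct bookkeeping gives the prefactor $\kappa H^3$. However, $\kappa\ge e^H$, and
\eqref{eq:main} is trivial when $\kappa>K$. In the remaining range $H\le\log K$, so
passing from $H^3$ to $H^{2.5}$ costs only $\sqrt{\log K}$. For the same reason the
second term of the maximum is not needed.

\section{Conclusion}

The regret bound of \textsc{PROSTO} rests on two facts. Each deployed policy is nearly
optimal for its own perturbed reward, which follows from a finite-dimensional covering
argument. Two such policies with independent perturbations bound each other's regret.
The second fact uses the planner only through Corollary~\ref{cor:plan}, so it would
apply equally to a sharper method of learning the transitions. We have not tried to
improve the exponent of $K$.

\appendix
\section{Appendix A}\label{app:A}

We treat in turn the exploration noise (Lemma~\ref{lem:noise}), estimation
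(Lemmas~\ref{lem:mix}--\ref{lem:trans}) and optimism (Corollary~\ref{cor:plan} and
Lemma~\ref{lem:pair}).

Since $\mathfrak R(K)\le HK$, the bound \eqref{eq:main} is trivial if $K\le C$, if
$\kappa>K$, or if $\log(1/\delta)>K^{2/(\beta_p+1)}$. We therefore assume that $K$
exceeds a sufficiently large constant $C$, and that
\[
H\le\log K,\qquad \log(1/\delta)\le D^2,\qquad\text{where } D=\lceil K^{1/(\beta_p+1)}\rceil .
\]
Let $\Pi$ be the orthogonal projection onto
$\cH_D=\operatorname{span}(\zeta_1,\dots,\zeta_D)$, and put $\rho=D/\sqrt K$. By
\eqref{eq:kernel},
\begin{equation}\label{eq:tail}
\|(I-\Pi)\phi(z)\|^2=\sum_{j>D}\zeta_j(z)^2\le CD^{1-\beta_p}\le C\rho^2 .
\end{equation}
By Lemma~\ref{lem:gain}, the log-determinants of $W_k/\tau$, $\Lambda_h/\lambda$ and
$\Lambda_h'/\lambda$ are at most $\gamma=C(K/\lambda)^{1/\beta_p}$. Because
$\beta_p>1$, for large $K$ we have
\begin{equation}\label{eq:scales}
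1\le\gamma\le D^2,\qquad \rho=o(1),\qquad D\sqrt{\log K}=o(\sqrt\lambda).
\end{equation}
Write $s=\br/\sqrt\tau$ and $B=\bt/\sqrt\lambda$. The definitions of the widths now
give $3H\kappa\le s\le4H\kappa$ and
\begin{equation}\label{eq:widths}
\bc\ge3+4s\sqrt{\log K},\qquad
2H\bc\le B\le\overline B:=Cm\kappa H^2\sqrt{\log(K/\delta)} .
\end{equation}
Let $\cF_k$ be the history just before $\varepsilon_k,\varepsilon_k'$ are drawn,
including $x_1^k$, and let $\E_k=\E[\,\cdot\mid\cF_k]$. The widths of episode $k$ are
$\cF_k$-measurable, and $\overline B$ is deterministic.

\subsection{Auxiliary lemma on the posterior GP}

\begin{lemma}[exploration noise]\label{lem:noise}
Given $\cF_k$, with probability at least $1-1/K$ the sample $\varepsilon_k$ is
\emph{regular}, by which we mean:
\begin{enumerate}
\item[(a)] $\|\varepsilon_k\|_\infty\le\bc-3$;
\item[(b)] $\|\varepsilon_k-\widetilde\varepsilon\|_\infty\le C\bc\,\rho$ for some
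$\widetilde\varepsilon\in\cH_D$;
\item[(c)] for all $z_1,z_1',\dots,z_H,z_H'\in\cZ$, with
$\ophi=\sum_h(\phi(z_h)-\phi(z_h'))$,
\[
\Big|\sum_h\big(\varepsilon_k(z_h)-\varepsilon_k(z_h')\big)\Big|
\le C\bc\Big(\sqrt{H\tau}\,\|\ophi\|_{W_k^{-1}}+\frac HK\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We round to a grid by the usual dyadic argument, and use the Gaussian union bound:
except with probability $p$, any $n$ centered Gaussian variables all lie within
$\sqrt{2\log(n/p)}$ standard deviations of zero.

Write $\varepsilon_k(z)=sG(\phi(z))$, where $G$ is the centered Gaussian process on
$\cH$ with covariance $\tau\ip{u}{W_k^{-1}v}$. It is linear, and $G(u)$ has standard
deviation $\sqrt\tau\|u\|_{W_k^{-1}}\le\|u\|$. Put
$\widetilde\varepsilon=s\sum_{j\le D}G(\zeta_j)\zeta_j$. Let $X$ be either of the
continuous processes $\varepsilon_k/s=G(\phi(\cdot))$ and
$(\varepsilon_k-\widetilde\varepsilon)/s=G((I-\Pi)\phi(\cdot))$.

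Take the nested partitions of $[0,1]^d$ into $2^{jd}$ cubes of side $2^{-j}$. Choose
a point of $\cZ$ in every cube that meets $\cZ$, and let $z^{(j)}$ be the point chosen
in the level-$j$ cube of $z$. For $j\ge1$ there are at most $2^{jd}$ increments
$X(z^{(j)})-X(z^{(j-1)})$. By \eqref{eq:kernel}, each has standard deviation at most
$C2^{-j\alpha}$. The union bound with $p=2^{-j}K^{-2}$ bounds them all by
$C2^{-j\alpha}\sqrt{j\log K}$. Summing over levels gives, except with probability
$K^{-2}$,
\begin{equation}\label{eq:round}
\sup_z|X(z)-X(z^{(j)})|\le C2^{-j\alpha/2}\sqrt{\log K}\qquad\text{for all }j\ge0 .
\end{equation}
We apply the union bound three more times, each with $p=K^{-2}$.

For (a), choose a constant $j$ for which the right side of \eqref{eq:round} is at most
$\sqrt{\log K}$. There are at most $K$ grid points, so
$\|\varepsilon_k\|_\infty\le(1+\sqrt6)s\sqrt{\log K}\le\bc-3$.

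For (b) and (c), choose $j=\lceil(2/\alpha)\log_2K\rceil$. There are at most $K^C$
grid points. Rounding changes $X$ by at most $C\sqrt{\log K}/K$, and changes $\phi$ by
at most $C/K^2$. By \eqref{eq:tail}, the process
$(\varepsilon_k-\widetilde\varepsilon)/s$ is bounded on the grid by
$C\rho\sqrt{\log K}$. Since $1/K\le\rho$ and $s\sqrt{\log K}\le\bc$, this gives (b).
The rounded version $\ophi^{\circ}$ of $\ophi$ takes at most $K^{CH}$ values, so
\[
|G(\ophi^\circ)|\le C\sqrt{H\tau\log K}\,\|\ophi^\circ\|_{W_k^{-1}}
\le C\sqrt{H\log K}\,\big(\sqrt\tau\|\ophi\|_{W_k^{-1}}+CH/K^2\big).
\]
Adding the $2H$ rounding errors gives (c). The total failure probability is at most
$5K^{-2}\le1/K$.
\end{proof}

\subsection{Main Proof}

\begin{lemma}[mixture inequality]\label{lem:mix}
Let $(\cG_i)$ be a filtration. For $i\le n$, let $u_i\in\cH$ be
$\cG_{i-1}$-measurable, and let $\ell_i:\R\to\R$ be a $\cG_i$-measurable smooth
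function. Suppose that $\ell_i''\le1$, and that
$\E[e^{-\ell_i(v)}\mid\cG_{i-1}]\le1$ for every $\cG_{i-1}$-measurable $v$. Fix
$\xi,p>0$ and put $M=\xi I+\sum_iu_i\otimes u_i$. With probability at least $1-p$,
for all $f\in\cH$,
\[
-\sum_{i\le n}\ell_i(\ip{f}{u_i})\le\frac\xi2\|f\|^2+\frac12\log\det(M/\xi)+\log\frac1p .
\]
\end{lemma}

\begin{proof}
It suffices to consider $f$ in the span of the $u_i$. The Gram--Schmidt coordinates
of $u_i$ depend only on $u_1,\dots,u_i$, so we may pass to these coordinates and
assume $\cH=\R^n$. Put
\[
L(w)=\sum_i\ell_i(\ip{w}{u_i})+\frac\xi2\|w\|^2,\qquad
Z=\Big(\frac\xi{2\pi}\Big)^{n/2}\int_{\R^n}e^{-L(w)}\,dw .
\]
The tower rule and Fubini's theorem give $\E Z\le1$, so $Z\le1/p$ with probability at
least $1-p$. Since $\nabla^2L\preceq M$, we have $L(f+w)+L(f-w)\le2L(f)+\|w\|_M^2$.
The AM--GM inequality then gives
\[
\tfrac12\big(e^{-L(f+w)}+e^{-L(f-w)}\big)\ge e^{-L(f)-\|w\|_M^2/2}.
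\]
Integrating over $w$ yields $Z\ge e^{-L(f)}\det(M/\xi)^{-1/2}$ for every $f$.
\end{proof}

\begin{lemma}[reward estimate]\label{lem:reward}
With probability at least $1-\delta/3$, for all $k\le K$,
\begin{equation}\label{eq:reward}
\|\widehat\theta_k\|\le3,\qquad \|\widehat\theta_k-\theta\|_{W_k}\le\br .
\end{equation}
\end{lemma}

\begin{proof}
Put $v_i=\ip{\theta}{\ophi_i}\in[-H,H]$ and
$\ell_i(v)=\log\frac{1+e^v}{1+e^{v_i}}-y_i(v-v_i)$. Then $\ell_i''=\sigma'\le1$.
Also $e^{-\ell_i(v)}$ is a likelihood ratio, so it has mean one given the history
before $y_i$. For each $k$, apply Lemma~\ref{lem:mix} with $u_i=\ophi_i$, $\xi=\tau$
and $p=\delta/(3K)$. Taking $f=\widehat\theta_k$ gives
\[
\cL_k(\theta)-\cL_k(\widehat\theta_k)\le\tau\|\theta\|^2+\gamma/2+\log(3K/\delta)\le2\tau .
\]
Put $w=\widehat\theta_k-\theta$ and $w_i=\ip{w}{\ophi_i}$. By Taylor's formula at the
minimizer $\widehat\theta_k$, the left side equals
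\[
\tau\|w\|^2+\sum_{i<k}w_i^2\int_0^1t\,\sigma'(v_i+tw_i)\,dt .
\]
Hence $\|w\|\le\sqrt2$, which gives $\|\widehat\theta_k\|\le3$ and $|w_i|\le3H$. Since
$|(\log\sigma')'|\le1$, each integral is at least
$\kappa^{-1}\int_0^{1/H}te^{-3Ht}\,dt\ge1/(12\kappa H^2)$. Using $\kappa\ge4$, we
conclude that $\|w\|_{W_k}^2\le24\kappa H^2\tau\le9\kappa^2H^2\tau\le\br^2$.
\end{proof}

We next define the value functions that need to be covered. Let $\cV$ consist of the
functions
\[
x\mapsto\Big[\max_{a\in\cA}\big(g(x,a)+\|A\Pi\phi(x,a)\|\big)\Big]_{\pm c},
\]
where $g\in\cH_D$, $A$ is a linear operator on $\cH_D$, $c\in[0,\frac12]$, and
$\|g\|_\infty+\|A\|_{\mathrm{op}}+|c|\le5$. The last expression is a norm on a space
of dimension at most $D^2+D+1$, and the map from $(g,A,c)$ to the function is
$1$-Lipschitz from this norm to the supremum norm. By the volume bound, $\cV$ has a
deterministic $\rho$-net $\cN\subseteq\cV$ with
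\[
\log|\cN|\le(D^2+D+1)\log(1+10/\rho)\le CD^2\log K .
\]

\begin{lemma}[transition estimate]\label{lem:trans}
There are events $\cE_k\in\cF_k$ with $\mathbb P(\bigcap_k\cE_k)\ge1-2\delta/3$ such
that, on $\cE_k$, the bounds \eqref{eq:reward} hold and every regular $\varepsilon_k$
yields
\begin{equation}\label{eq:trans}
\|(\widehat P_h-P_h)\widehat V_{h+1}\|_{\Lambda_h}\le\bt
\end{equation}
for all $h\le H$. The same holds for the primed quantities.
\end{lemma}

\begin{proof}
Put $\eta_i(V)=V(x_{h+1}^i)-(P_hV)(z_h^i)$ and $S_h(V)=\sum_{i<k}\eta_i(V)\phi(z_h^i)$.
Fix $U\in\cN$. By Hoeffding's lemma, Lemma~\ref{lem:mix} applies to
$\ell_i(v)=v^2/2-v\eta_i(U)$ and $u_i=\phi(z_h^i)$, with $\cG_{i-1}$ the history up to
$z_h^i$. Taking $\xi=\lambda$, $p=\delta/(6KH|\cN|)$ and $f=\Lambda_h^{-1}S_h(U)$
gives
\[
\|S_h(U)\|_{\Lambda_h^{-1}}^2\le\gamma+2\log(1/p)\le CD^2\log K .
\]
Let $\cE_k$ be the event that, in episode $k$, \eqref{eq:reward} holds and this bound
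holds for all $h$, all $U\in\cN$ and both sequences of trajectories. A union bound
gives the stated probability.

For any bounded measurable $V$ we have
$(\widehat P_h-P_h)V=\Lambda_h^{-1}(S_h(V)-\lambda P_hV)$. Moreover,
$\|\sum_ic_i\phi(z_h^i)\|^2_{\Lambda_h^{-1}}\le\sum_ic_i^2$ for all reals $c_i$,
because $\sum_i\phi(z_h^i)\otimes\phi(z_h^i)\preceq\Lambda_h$. Writing
$S_h(V)=S_h(U)+S_h(V-U)$ and using \eqref{eq:PV}, we obtain on $\cE_k$
\begin{equation}\label{eq:ridge}
\|(\widehat P_h-P_h)V\|_{\Lambda_h}
\le CD\sqrt{\log K}+2\sqrt K\min_{U\in\cN}\|V-U\|_\infty+\sqrt\lambda\,\|V\|_\infty .
\end{equation}

We prove \eqref{eq:trans} by backward induction. It is trivial for $h=H$. Suppose it
holds for some $h\ge2$. Since $\Lambda_h\succeq\lambda I$, we get
$\|\widehat P_h\widehat V_{h+1}\|\le B+\|\widehat V_{h+1}\|_\infty\le3B/2$. Also
$\|\widehat\theta_k\|\le3\le B/2$. Hence
$q=(\widehat\theta_k+\widehat P_h\widehat V_{h+1})/B$ has $\|q\|\le2$. With
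$T=\lambda\Lambda_h^{-1}\preceq I$ and $c=(H-h+1)\bc/B\le\frac12$, the recursion
\eqref{eq:Q} reads
\[
\widehat Q_h(z)/B=\big[\,q(z)+\varepsilon_k(z)/B+\|\phi(z)\|_T\,\big]_{\pm c}.
\]
Replace $q$, $\varepsilon_k$ and $\phi$ by $\Pi q$, $\widetilde\varepsilon$ and
$\Pi\phi$. By \eqref{eq:tail} and Lemma~\ref{lem:noise}(b), each of the three terms
changes by at most $C\rho$. Maximizing over actions then gives the member of $\cV$
with $g=\Pi q+\widetilde\varepsilon/B$ and $A=(\Pi T\Pi)^{1/2}$. These parameters are
admissible, since $\|g\|_\infty\le2+\frac12+C\rho\le3$ and $\|A\|_{\mathrm{op}}\le1$.

Thus $\widehat V_h/B$ is bounded by $\frac12$ and lies within $C\rho$ of $\cN$, where
$C$ does not depend on $h$. Since $\rho\sqrt K=D$, \eqref{eq:ridge} and
\eqref{eq:scales} give
\[
\|(\widehat P_{h-1}-P_{h-1})\widehat V_h\|_{\Lambda_{h-1}}
\le B\big(CD\sqrt{\log K}+\tfrac12\sqrt\lambda\big)\le B\sqrt\lambda=\bt .\qedhere
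\]
\end{proof}

For a continuous $f:\cZ\to\R$, let $J(f,\pi)=\E_\pi\sum_hf(z_h)$ be the value of $\pi$
for the reward $f$, from $x_1^k$ and under the true transitions. The policy $\pi_k$
nearly maximizes this value for its perturbed reward.

\begin{corollary}[planning]\label{cor:plan}
On $\cE_k$, if $\varepsilon_k$ is regular, then $f=\widehat\theta_k+\varepsilon_k$
satisfies
\[
J(f,\pi)\le J(f,\pi_k)+2\,\E_{\pi_k}\sum_hb_h(z_h)\qquad\text{for every policy }\pi .
\]
\end{corollary}

\begin{proof}
Put $Y_h=f+P_h\widehat V_{h+1}$. By \eqref{eq:trans} and Cauchy--Schwarz, the quantity
clipped in \eqref{eq:Q} lies between $Y_h$ and $Y_h+2b_h$. By \eqref{eq:reward} and
Lemma~\ref{lem:noise}(a), $\|f\|_\infty\le\bc$, so $Y_h$ lies in the clipping interval.
Therefore $Y_h\le\widehat Q_h\le Y_h+2b_h$. Iterating the first inequality along $\pi$
gives $J(f,\pi)\le\widehat V_1(x_1^k)$. Iterating the second along the greedy policy
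gives $\widehat V_1(x_1^k)\le J(f,\pi_k)+2\E_{\pi_k}\sum_hb_h(z_h)$.
\end{proof}

We measure the uncertainty met in episode $k$ by
\[
\omega_k=\frac1K+\sqrt{H\lambda}\,\|\ophi_k\|_{W_k^{-1}}
+\sqrt\lambda\sum_{h=1}^H\Big(\|\phi(z_h^k)\|_{\Lambda_h^{-1}}+\|\phi(z_h'^k)\|_{(\Lambda_h')^{-1}}\Big).
\]
Note that $\omega_k\le1+2\sqrt H+2H\le5H$.

\begin{lemma}[comparison of the two policies]\label{lem:pair}
On $\cE_k$ we have $\E_k[R_k+R_k']\le C\overline B\,\E_k[\omega_k]$.
\end{lemma}

\begin{proof}
Put $\Delta=\widehat\theta_k+\varepsilon_k-\theta$ and
$\overline\omega=\E_k[\omega_k\mid\varepsilon_k,\varepsilon_k']$. Suppose first that
$\varepsilon_k$ is regular. By \eqref{eq:reward}, Lemma~\ref{lem:noise}(c) and the
bounds $\br\le\bc\sqrt\tau\le\overline B\sqrt\lambda$,
\[
\sum_h\big(\Delta(z_h^k)-\Delta(z_h'^k)+2b_h(z_h^k)\big)\le C\overline B\,\omega_k .
\]
Average this over the two trajectories and combine it with Corollary~\ref{cor:plan},
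in which $f=\theta+\Delta$. For every policy $\pi$ we get
\begin{equation}\label{eq:compare}
J(\theta,\pi)-J(\theta,\pi_k)\le J(\Delta,\pi_k')-J(\Delta,\pi)+C\overline B\,\overline\omega .
\end{equation}
Let $O$ be the event that $J(\Delta,\pi^\star)\ge J(\Delta,\pi_k')$. On $O$, take
$\pi=\pi^\star$ in \eqref{eq:compare} to get $R_k\le C\overline B\overline\omega$. Off
$O$, take $\pi=\pi_k'$ to get $R_k\le R_k'+C\overline B\overline\omega$. In all cases,
therefore,
\begin{equation}\label{eq:cases}
R_k\le R_k'\,\mathbf 1_{O^c}+C\overline B\,\overline\omega
+H\,\mathbf 1\{\varepsilon_k\text{ is not regular}\}.
\end{equation}

Now condition on $\cF_k$ and $\varepsilon_k'$. This fixes $\pi_k'$, $R_k'$ and
$v=\E_{\pi^\star}\sum_h\phi(z_h)-\E_{\pi_k'}\sum_h\phi(z_h)$, and leaves the law of
$\varepsilon_k$ unchanged. The variable $J(\Delta,\pi^\star)-J(\Delta,\pi_k')$ is the
integral of $\Delta$ against a fixed finite signed measure. It is thus Gaussian, with
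standard deviation $\br\|v\|_{W_k^{-1}}$ and, by \eqref{eq:reward}, with mean
$\ip{\widehat\theta_k-\theta}{v}\ge-\br\|v\|_{W_k^{-1}}$. So $O$ has conditional
probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution
function. Taking expectations in \eqref{eq:cases}, and using
$H/K\le\overline B\omega_k$, gives
\begin{equation}\label{eq:contract}
\E_kR_k\le\big(1-\Phi(-1)\big)\E_kR_k'+C\overline B\,\E_k\omega_k .
\end{equation}
The same inequality holds with the two policies exchanged. Adding the two proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_k=\mathbf 1_{\cE_k}(R_k+R_k'-C\overline B\omega_k)$, with the constant of
Lemma~\ref{lem:pair}. Then $X_k$ is $\cF_{k+1}$-measurable, $\E_kX_k\le0$ and
$|X_k|\le CH\overline B$. By Azuma's inequality,
$\sum_kX_k\le CH\overline B\sqrt{K\log(3/\delta)}$ with probability at least
$1-\delta/3$. Lemma~\ref{lem:gain} gives
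$\sum_k\omega_k\le1+3H\sqrt{2\lambda\gamma K}$, and \eqref{eq:scales} gives
$\log(3/\delta)\le\lambda\gamma$. Intersecting with $\bigcap_k\cE_k$, we find that with
probability at least $1-\delta$,
\[
\mathfrak R(K)\le CH\overline B\sqrt{\lambda\gamma K}
\le Cm\kappa H^3\sqrt{\log(K/\delta)}\;
K^{\frac{\beta_p+1}{2\beta_p}+\frac{\beta_p-1}{\beta_p(\beta_p+1)}}(\log K)^{\frac{\beta_p-1}2}.
\]
The exponent of $K$ equals $1-\frac{(\beta_p-1)^2}{2\beta_p(\beta_p+1)}$, and
$H^3\le H^{2.5}\sqrt{\log K}$. This proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:shared}
Suppose instead that both policies are computed from the unprimed transitions. They
are then identically distributed given $\cF_k$, so $\E_kR_k=\E_kR_k'$. Delete the terms
with $\Lambda_h'$ from $\omega_k$. The proof of \eqref{eq:contract} does not use them,
and \eqref{eq:contract} alone now gives Lemma~\ref{lem:pair}. The theorem follows as
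before.
\end{remark}

\section{Appendix B}\label{app:B}

The information gain bound below is of a standard kind \citep{seeger,vakili}, and its
consequence is the elliptical potential lemma \citep{abbasi}. One proof covers both
state-action features and trajectory differences.

\begin{lemma}[information gain]\label{lem:gain}
Let each of $u_1,\dots,u_K$ have the form $\phi(z)$ or
$H^{-1}\sum_{h\le H}(\phi(z_h)-\phi(z_h'))$. Let $\lambda\ge4$ and
$M_k=\lambda I+\sum_{i<k}u_i\otimes u_i$. Then
\[
\max_{k\le K+1}\log\det(M_k/\lambda)\le\gamma:=C(K/\lambda)^{1/\beta_p},\qquad
\sum_{k\le K}\|u_k\|_{M_k^{-1}}\le\sqrt{2K\gamma}.
\]
\end{lemma}

For $u_i=\ophi_i/H$, the choice $\tau=H^2\lambda$ gives $M_k/\lambda=W_k/\tau$ and
$\|u_k\|_{M_k^{-1}}=\|\ophi_k\|_{W_k^{-1}}$.

\begin{proof}
By \eqref{eq:kernel}, $\ip{u_i}{\zeta_j}^2\le Cj^{-\beta_p}$. Apply Hadamard's
inequality to the leading principal minors of $M_k/\lambda$ in the basis $(\zeta_j)$,
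and pass to the limit. This gives
\[
\log\det(M_k/\lambda)\le\sum_{j\ge1}\log\Big(1+\frac{CK}{\lambda}j^{-\beta_p}\Big)
\le\Big(\frac{CK}\lambda\Big)^{1/\beta_p}\int_0^\infty\log(1+t^{-\beta_p})\,dt ,
\]
and the integral is finite because $\beta_p>1$. Next,
$\det(M_{K+1}/\lambda)=\prod_{k\le K}(1+\|u_k\|^2_{M_k^{-1}})$ and
$\|u_k\|^2_{M_k^{-1}}\le4/\lambda\le1$. Since $t\le2\log(1+t)$ on $[0,1]$, we get
$\sum_k\|u_k\|^2_{M_k^{-1}}\le2\gamma$. Cauchy--Schwarz finishes the proof.
\end{proof}

\end{document}
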